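\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bone}{\mathbf{1}}
\newcommand{\hX}{\widehat{\mathbf{X}}}\newcommand{\hS}{\widehat{S}}
\newcommand{\bO}{\mathbf{\Omega}}\newcommand{\bPsi}{\mathbf{\Psi}}\newcommand{\bGam}{\mathbf{\Gamma}}
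\newcommand{\cX}{\mathcal{X}}\newcommand{\cI}{\mathcal{I}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}\newcommand{\eps}{\epsilon}
\newcommand{\gn}[1]{\|#1\|_{\mathrm{G}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\spr}{sp}\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Single Critical Window in Community Detection\\ with Arbitrary Subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let subnetworks with arbitrary internal edges be joined by independent external edges of probability $p$. Spectral clustering is known to fail for all $p$ above a threshold set by the algebraic connectivity of the subnetworks. We prove that the detection problem itself has no such threshold. For any prescribed accuracy, every graph has one critical density, and a semidefinite program recovers subnetworks of linear size whenever $p$ is farther than $C\sqrt{\max\{np,1\}}/n$ from their critical densities. No connectivity, density, expansion or randomness is assumed inside the subnetworks, and $p$ need not be known. This window has the order of the undetectable window of the stochastic block model, and that order cannot be improved. Two further results concern the inside of the window. When $np\geq\log^{10}n$, we characterize the subnetworks that can be detected stably, and we detect all of them in polynomial time. For fixed $p$, we show that a departure from the semicircle law exposes a subnetwork even at its critical density. For example, two Paley graphs joined with $p=1/2$ are recovered exactly.
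\end{abstract}

\section{Introduction}
Community detection seeks to divide a network into its constituent groups using only the observed edges \cite{Fortunato}. Its limits are well understood when each group is a random graph. In social, biological and engineered networks, however, a group may be a tree, a lattice or a collection of hubs, and its structure is usually unknown. This paper asks how much harder detection becomes when nothing is assumed about that structure.

Chen and Hero \cite{CH15} studied a model suited to this question. Two arbitrary connected subnetworks, of sizes $n_1$ and $n_2$, are placed side by side, and each pair of nodes in different subnetworks is joined independently with probability $p$. Let $\lambda_2(\bL_a)$ be the algebraic connectivity of subnetwork $a$. They found that the Fiedler vector identifies the subnetworks below a critical value $p^*$ and fails above it, where asymptotically
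\begin{align}
\label{eq_CH}
\frac{\min_a\lambda_2(\bL_a)}{\max_a n_a}\leq p^*\leq\frac{\min_a\lambda_2(\bL_a)}{\min_a n_a}.
\end{align}
For stars and for all other sparse subnetworks, $p^*\to0$. Their analysis leaves open whether the failure above $p^*$ belongs to the method or to the network.

The external edges need not form a sparse cut. They do form a homogeneous one: every large rectangle of external pairs has edge density close to $p$. We therefore search for homogeneous cuts, as follows:\\
(1)~~Find the density $q$ at which the network is most easily cut homogeneously.\\
(2)~~Solve a semidefinite program that separates as many node pairs as possible, with a penalty on the deviation of the separated pairs from constant density $q$.\\
(3)~~Threshold the solution at $1/2$.

We show that this method can fail on a given subnetwork only when $p$ lies in one short interval, determined by that subnetwork and the desired accuracy. The reason is that no graph has homogeneous cuts at two different densities. In a network of $n$ nodes with $np\geq1$, the interval has width $O(\sqrt{p/n})$, as it does for Erd\H{o}s--R\'enyi subnetworks. Thus, up to a constant factor, no internal structure hides a community over a wider range of $p$ than a random one does (Theorem~\ref{thm_main}, Corollary~\ref{cor_two} and Proposition~\ref{prop_lower}). Inside the interval, we show that stable detection is obstructed only by an actual homogeneous cut of the subnetwork (Theorem~\ref{thm_decomp} and Corollary~\ref{cor_stable}). Even a subnetwork with such cuts is exposed if its spectrum is not semicircular (Theorem~\ref{thm_semi}).

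\section{Related Works}
In the symmetric two-group stochastic block model, detection is impossible exactly when the internal and external probabilities differ by at most the Kesten--Stigum bound, which has order $\sqrt{p/n}$. This was predicted in \cite{Decelle} and proved for bounded degrees in \cite{MNS15,Massoulie,MNS18}. Gu\'edon and Vershynin \cite{GV} reached the same order by semidefinite programming, assuming that every internal edge probability exceeds every external one. We borrow their use of Grothendieck's inequality to control the noise. Robust algorithms, most recently \cite{Hopkins}, allow a fraction of the edges of a block model to be corrupted. For subnetworks generated by a latent geometry, communities can be read from eigenvectors deeper in the spectrum \cite{ASW}. All of these works prescribe a distribution for the internal edges.

Arbitrary subnetworks with random external edges were considered by Makarychev, Makarychev and Vijayaraghavan \cite{MMV}. When $np$ exceeds roughly $\sqrt{\log n}$, they find a balanced cut with $O(n^2p)$ edges, and they approximately recover the partition if both subnetworks have edge expansion at least $Cnp$. A faster algorithm for the cut is given in \cite{CDM}. Bhaskara et al.\ \cite{Bhaskara} obtain exact recovery from the Fiedler vector when the internal degrees and the spectral gap exceed $C(np+\sqrt n)$. Chen and Hero extend (\ref{eq_CH}) to many subnetworks in \cite{CH18}, where they also test the cuts found by spectral clustering for homogeneity.

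Each of these recovery guarantees requires $p$ to lie below a measure of internal connectivity. Ours holds on both sides of a short interval, for every internal graph, and to our knowledge it is the first of this kind. The guarantee of \cite{MMV} also permits deletion of external edges, which ours does not. The multiscale scheme in the proof of Theorem~\ref{thm_decomp} is modeled on the hidden solution sparsification of \cite{MMV}. The new task there is to preserve cancellations in a signed matrix, so that the error has order $n\sqrt{np}$ instead of $n^2p$.

\section{Network Model and the Critical Window in Community Detection}
\label{sec_model}
The node set $V$, of size $n$, is partitioned into unknown sets $V_1,\ldots,V_K$ of sizes $n_a\geq2$. Let $\bA$ be the adjacency matrix of the network and $\bA_a$ that of subnetwork $a$. A pair of nodes is \emph{external} if its nodes lie in different subnetworks. External edges are present independently with probability $p$. The $\bA_a$ are arbitrary. Except in Theorem~\ref{thm_semi}, they may even be chosen after the external edges are drawn. Put $d=\max\{np,1\}$.

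We write $\bJ$ for the all-one matrix, $\circ$ for the entrywise product, $\ip{\cdot,\cdot}$ for the entrywise inner product, and $\|\cdot\|_1$ for the sum of absolute entries. Submatrices are denoted by $\bB[S,T]$ and $\bB[S]=\bB[S,S]$. Pairs are counted as ordered pairs. The \emph{membership matrix} of a partition has entry $1$ for two nodes in the same part and $0$ otherwise, and $\bZ$ denotes the true one. The letters $c,C$ denote positive constants that may change from line to line.

Define the cut norm and the Grothendieck norm
\begin{align*}
\|\bB\|_\square=\max_{S,T}\Big|\sum_{u\in S,v\in T}B_{uv}\Big|,\qquad
\gn{\bB}=\max_{\|x_u\|,\|y_v\|\leq1}\sum_{u,v}B_{uv}\ip{x_u,y_v},
\end{align*}
where the vectors have arbitrary dimension. We use three standard facts.
\begin{itemize}
\item[(N1)] $\|\bB\|_\square\leq\gn{\bB}\leq\|\bB\|_1$. By Grothendieck's inequality, $\gn{\bB}\leq1.8\max x^T\bB y$ over sign vectors $x,y$ \cite{AN}.
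\item[(N2)] If $Y_{uv}=\ip{a_u,b_v}$ with $\|a_u\|\leq s$ and $\|b_v\|\leq t$, then $\gn{\bB\circ\bY}\leq st\gn{\bB}$. This follows by taking tensor products. In particular, passing to a submatrix does not increase the norm.
\item[(N3)] The norm of a block diagonal matrix is the sum of the norms of its blocks. With (N2), this gives $\gn{\bB}\geq\sum_i\gn{\bB[S_i]}$ for disjoint sets $S_i$.
\end{itemize}

Let $\cX$ be the set of positive semidefinite matrices, of the appropriate size, with unit diagonal and nonnegative entries. It is convex, is closed under $\circ$, and contains all membership matrices. By (N2), entrywise multiplication by $\bX\in\cX$ does not increase $\gn{\cdot}$, and multiplication by $\bJ-\bX$ at most doubles it. Define the cost
\begin{align*}
\phi_{\bB}(\bX)=\gn{\bB\circ(\bJ-\bX)}.
\end{align*}
It is convex in $\bX$. Since $\bJ-\bX\circ\bY=(\bJ-\bX)+\bX\circ(\bJ-\bY)$,
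\begin{align}
\label{eq_subadd}
\phi_\bB(\bX\circ\bY)\leq\phi_\bB(\bX)+\phi_\bB(\bY)\qquad(\bX,\bY\in\cX).
\end{align}
The true partition has small cost for $\bB=\bA-p\bJ$. Indeed, the noise matrix $\bW=(\bA-p\bJ)\circ(\bJ-\bZ)$ satisfies
\begin{align}
\label{eq_noise}
\gn{\bW}\leq11n\sqrt d\quad\text{with probability at least }1-e^{-n};
\end{align}
see Appendix~\ref{app_noise}. This event involves only the external edges.

For a parameter $\delta>0$, our estimator is
\begin{align}
\label{eq_sdp}
\hX\in\arg\min_{\bX\in\cX}\ \ip{\bJ,\bX}+\phi_\bB(\bX)/\delta,\qquad \hS_u=\{v:\widehat X_{uv}>1/2\}.
\end{align}
The set $\hS_u$ estimates the subnetwork $V(u)$ containing $u$, and $|\hS_u\triangle V(u)|\leq2\sum_v|\widehat X_{uv}-Z_{uv}|$. By duality, $2\gn{\bB}$ is the least trace of a diagonal matrix that dominates $\left[\begin{smallmatrix}0&\bB\\ \bB^T&0\end{smallmatrix}\right]$ in the semidefinite order. Hence (\ref{eq_sdp}) is a semidefinite program. Inverse-polynomial accuracy suffices throughout, and we suppress it. Comparing $\hX$ with $\bJ$, and then with $\hX\circ\bZ$ using (\ref{eq_subadd}), gives
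\begin{align}
\label{eq_basic}
\phi_\bB(\hX)\leq\delta n^2,\qquad \ip{\bJ-\bZ,\hX}\leq\phi_\bB(\bZ)/\delta.
\end{align}
So the program puts little weight on external pairs, whatever the subnetworks are. It remains to determine when it can split a subnetwork.

Let $\bH$ be the adjacency matrix of any graph on $m\geq2$ nodes. For $\bX\in\cX$ define the \emph{spread} $\spr(\bX)=\ip{\bJ,\bJ-\bX}/m^2$. Take $\bX,\bX'\in\cX$ and two densities $q,q'$. Then
\begin{align*}
(q'-q)(\bJ-\bX)\circ(\bJ-\bX')=\big[(\bH-q\bJ)-(\bH-q'\bJ)\big]\circ(\bJ-\bX)\circ(\bJ-\bX').
\end{align*}
Summing the entries and using (N1) and (N2), we get
\begin{align}
\label{eq_two1}
|q-q'|\,\ip{\bJ-\bX,\bJ-\bX'}\leq2\phi_{\bH-q\bJ}(\bX)+2\phi_{\bH-q'\bJ}(\bX').
\end{align}
Let $f_u$ and $g_u$ be Gram vectors of $\bX$ and $\bX'$, translated to have mean zero, and let $u,v$ be independent uniform nodes. We have $1-X_{uv}=\|f_u-f_v\|^2/2$ and $\spr(\bX)=\E\|f_u\|^2$, and likewise for $\bX'$. Expanding the product gives
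\begin{align*}
\E\|f_u-f_v\|^2\|g_u-g_v\|^2=2\E\|f_u\|^2\|g_u\|^2+2\spr(\bX)\spr(\bX')+4\|\E f_u\otimes g_u\|^2.
\end{align*}
Hence $\ip{\bJ-\bX,\bJ-\bX'}\geq m^2\spr(\bX)\spr(\bX')/2$, and (\ref{eq_two1}) yields
\begin{align}
\label{eq_two2}
|q-q'|\,m^2\spr(\bX)\spr(\bX')\leq4\phi_{\bH-q\bJ}(\bX)+4\phi_{\bH-q'\bJ}(\bX').
\end{align}
In words, a graph cannot be split cheaply at two different densities, even fractionally.

Fix $\eta\in(0,1/2]$. Minimize $\phi_{\bH-q\bJ}(\bX)$ jointly over $q\in[0,1]$ and $\bX\in\cX$ with $\spr(\bX)=\eta$. The smallest minimizing $q$ is the \emph{critical density} $p_\eta(\bH)$. It depends only on $\eta$ and the isomorphism class of the graph. For every $q\in[0,1]$,
\begin{align}
\label{eq_key}
\spr(\bX)\geq\eta\quad\Longrightarrow\quad\phi_{\bH-q\bJ}(\bX)\geq\frac{\eta}{8}\,m^2\spr(\bX)\,|q-p_\eta(\bH)|.
\end{align}
When $\spr(\bX)=\eta$, this is (\ref{eq_two2}) with $(q',\bX')$ a minimizing pair, since the second cost is then at most the first. The general case follows because replacing $\bX$ by $(1-t)\bJ+t\bX$ multiplies both cost and spread by $t$. We can now state the main result.

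\begin{theorem}[Single critical window]
\label{thm_main}
Suppose that the event (\ref{eq_noise}) holds. Let $q\in[0,1]$ and $\tau=11n\sqrt d+n^2|p-q|$, and let $\hX$ solve (\ref{eq_sdp}) with $\bB=\bA-q\bJ$. Then $\ip{\bJ-\bZ,\hX}\leq\tau/\delta$. Moreover, if $\cI$ is any set of subnetworks such that
\begin{align}
\label{eq_off}
|q-p_\eta(\bA_a)|\geq16\delta/\eta\quad\text{for all }a\in\cI,
\end{align}
then, with no condition on the other subnetworks,
\begin{align}
\label{eq_err}
\sum_{a\in\cI}\sum_{u\in V_a}\sum_{v\in V}|\widehat X_{uv}-Z_{uv}|\leq\frac{2\tau}{\delta}+2\eta\sum_{a\in\cI}n_a^2.
\end{align}
\end{theorem}
\begin{proof}
We have $\phi_\bB(\bZ)\leq\tau$, so the first claim is (\ref{eq_basic}). Let $O$ be the set of nodes outside the subnetworks in $\cI$, and let $\bZ'$ be the membership matrix of the partition into $O$ and the $V_a$, $a\in\cI$. Obtain $\bX'\in\cX$ from $\bZ'$ by replacing its block on $O$ with $\hX[O]$. Put
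\begin{align*}
\phi_a=\phi_{\bB[V_a]}(\hX[V_a]),\qquad \phi_O=\phi_{\bB[O]}(\hX[O]),\qquad s_a=\spr(\hX[V_a]).
\end{align*}
Since $\bJ-\bZ'=(\bJ-\bZ)\circ(\bJ-\bZ')$, we have $\phi_\bB(\bX')\leq2\tau+\phi_O$. By (N3), $\phi_\bB(\hX)\geq\phi_O+\sum_{a\in\cI}\phi_a$. Comparing the objective values of $\hX$ and $\bX'$ gives
\begin{align*}
\ip{\bJ-\bZ',\hX}+\sum_{a\in\cI}\big(\phi_a/\delta-n_a^2s_a\big)\leq2\tau/\delta.
\end{align*}
Now $\phi_a/\delta\geq2n_a^2(s_a-\eta)$. This is trivial if $s_a<\eta$, and otherwise follows from (\ref{eq_key}) and (\ref{eq_off}). Thus $\ip{\bJ-\bZ',\hX}+\sum_{a\in\cI}n_a^2s_a$ is at most the right side of (\ref{eq_err}). It is at least the left side.
\end{proof}

\section{Upper and Lower Bounds on the Window Width}
\label{sec_bounds}
Suppose that $K=2$ and $p$ is known. Take $q=p$ and $\delta=11\sqrt d/(\eta n)$. If $p$ is at distance at least $176\sqrt d/(\eta^2n)$ from both critical densities, Theorem~\ref{thm_main} gives $\|\hX-\bZ\|_1\leq4\eta n^2$. If $p$ is unknown, it can be estimated by the critical density $p_\eta(\bA)$ of the entire network. This leads to the following upper bound.

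\begin{corollary}
\label{cor_two}
Let $K=2$ and $n_1,n_2\geq\eta n$. There is a polynomial-time algorithm, given only $\bA$ and $\eta$, with the following property. With probability at least $1-e^{-n}$, it misclassifies at most $24\eta n$ nodes for all subnetworks that satisfy
\begin{align*}
|p-p_\eta(\bA_a)|\geq C\eta^{-6}\sqrt d/n,\qquad a=1,2.
\end{align*}
Here $C$ is an absolute constant, and errors are counted up to exchange of the two labels.
\end{corollary}

The matching lower bound is a weak form of the known one for block models \cite{MNS15}. We include it because it holds at all densities in the stated range.

\begin{proposition}
\label{prop_lower}
Let $1/n\leq r\leq1/2$. Let $(V_1,V_2)$ be a uniform bisection, and let the subnetworks be independent Erd\H{o}s--R\'enyi graphs of density $r$. If $r\leq p\leq r+\frac18\sqrt{r/n}$, then every estimator, even one knowing $p$ and $r$, misclassifies more than $n/4$ nodes with probability at least $3/4-o(1)$.
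\end{proposition}

Both statements are proved in Appendix~\ref{app_bounds}. Averaging over $p$ in this interval shows that the windows of Corollary~\ref{cor_two} cannot be replaced by any exceptional sets of measure $o(\sqrt d/n)$. We have not optimized the dependence on $\eta$.

Inequality (\ref{eq_key}) locates the window for the three families examined in \cite{CH15}. Here $\bH$ has $m$ nodes.
\begin{itemize}
\item \textbf{Complete graph:} the cost vanishes at $q=1$, so $p_\eta(\bH)=1$.
\item \textbf{Star graph:} taking $q=0$ and $\bX=\bI$ shows that a graph with $k$ edges has $p_\eta(\bH)\leq16k/(\eta m(m-1))$. Stars, and all graphs of bounded average degree, are therefore recovered for every $p$ above a constant multiple of $1/n$. Their spectral threshold (\ref{eq_CH}) tends to zero.
\item \textbf{Stochastic block model:} for an Erd\H{o}s--R\'enyi graph of density $r\geq1/m$, take $q=r$ and $\bX=\bI$. The proof of (\ref{eq_noise}) gives $p_\eta(\bH)=r+O(\eta^{-1}\sqrt{r/m})$ with high probability.
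\end{itemize}

The program also succeeds below the spectral threshold. If $\bL$ is the Laplacian of $\bH$, then
\begin{align*}
\phi_{\bH-q\bJ}(\bX)\geq\ip{\bL,\bX}-qm^2\spr(\bX)\geq\big(\lambda_2(\bL)/m-q\big)m^2\spr(\bX).
\end{align*}
So for any $a$, condition (\ref{eq_off}) may be replaced by $q\leq\lambda_2(\bL_a)/n_a-2\delta$.

For $K$ subnetworks of equal size, take $q=p$ and $\delta=11K\sqrt d/(\eta n)$. If $n|p-p_\eta(\bA_a)|\geq176K\sqrt d/\eta^2$ for all $a$, then the average of $|\hS_u\triangle V(u)|$ is at most $8\eta n/K$. Here $K$ may grow with $n$, and the factor $K$ is the one that appears in the Kesten--Stigum bound for $K$ groups \cite{Decelle}.

Finally, Theorem~\ref{thm_main} gives a rigorous counterpart of the empirical reliability test in \cite{CH15}. Let $\bY$ be the membership matrix of a partition produced by any method. The number of external pairs that it wrongly keeps together is
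\begin{align*}
\ip{\bJ-\bZ,\bY}\leq\tau/\delta+\ip{\bJ-\hX,\bY}.
\end{align*}
For known $p$, the right side is computed from the data. The bound holds inside the window as well as outside.

\section{Detectability Inside the Critical Window}
\label{sec_inside}
In this section $p$ is known.

\subsection{Homogeneous cuts and stable detection}
The critical density is defined through fractional splittings, which might not correspond to any cut of the subnetwork. The next theorem produces actual cuts whose deviation from density $p$ is, for large degrees, within a constant factor of the noise level (\ref{eq_noise}).

\begin{theorem}
\label{thm_decomp}
For each $\eps\in(0,1)$, a polynomial-time algorithm outputs disjoint sets of nodes, called cells, such that with probability at least $1-ne^{-n}$ the following hold for all choices of the subnetworks:
\begin{itemize}
\item[(i)] at most $\eps n$ nodes belong to no cell;
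\item[(ii)] at most $\eps n^2$ external pairs lie within a cell;
\item[(iii)] if $\bO$ indicates the pairs lying in two different cells, then $\gn{(\bA-p\bJ)\circ\bO}\leq C\eps^{-3}n(\sqrt d+\log^5n)$, with $C$ absolute.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app_decomp}. The absence of a logarithmic factor on $\sqrt d$ permits an exact characterization. Consider a sequence of graphs $\bH$ on $m=n/2$ nodes and of probabilities $p$. An \emph{$(\eta,\beta)$-split} is a pair of disjoint sets $S,T$ with $|S|,|T|\geq\eta m$ and $|S\cup T|\geq(1-\beta)m$. Let $D_{\eta,\beta}(\bH)$ be the least value of $\|(\bH-p\bJ)[S,T]\|_\square$ over these splits.

Let $\mathcal N(\beta,b)$ be the set of graphs $\bH'$ such that $\|(\bH'-\bH)[S]\|_\square\leq bn\sqrt d$ for some $S$ with $|S|\geq(1-\beta)m$. These graphs differ from $\bH$ on a few nodes and by a perturbation as large as the noise. Call $\bH$ \emph{stably detectable} if for every $\eta>0$ there is $\beta>0$ with the following property. For every $b$, some estimator misclassifies at most $\eta n$ nodes with probability $1-o(1)$, uniformly over networks formed from two arbitrarily relabeled members of $\mathcal N(\beta,b)$. The estimator may know $\bH$ and may use unlimited time.

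\begin{corollary}
\label{cor_stable}
Let $np\geq\log^{10}n$. Then $\bH$ is stably detectable if and only if for every $\eta\in(0,1/10]$ there is $\beta>0$ such that
\begin{align}
\label{eq_iff}
D_{\eta,\beta}(\bH)/(n\sqrt{np})\to\infty.
\end{align}
In that case the largest cell of Theorem~\ref{thm_decomp}, for a small constant $\eps$, serves as the estimator.
\end{corollary}

The proof is in Appendix~\ref{app_stable}. Thus neither knowledge of the subnetworks nor unlimited computation enlarges the class of stably detectable graphs.

\subsection{Quasirandom subnetworks and the semicircle law}
In a quasirandom graph of density $p$, every cut is nearly homogeneous. The following theorem shows that such a graph may still be detected, although not necessarily stably. Recall that a transitive permutation group is \emph{primitive} if it preserves no nontrivial partition.

\begin{theorem}
\label{thm_semi}
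Fix $p\in(0,1)$, and let the subnetworks be deterministic with $n_1/n\to\alpha>0$. Suppose that the edge density of $\bA_1$ tends to $r$ and that the eigenvalue distribution of $\bA_1/\sqrt{n_1p(1-p)}$ tends weakly to $\mu$. Assume that $r\neq p$ or that $\mu$ is not the standard semicircle law. There is a polynomial-time algorithm, given only $\bA$ and $p$, that outputs disjoint cells and a corrected set $U^+$ for each cell $U$ of size at least $n/\log n$. With probability $1-o(1)$:
\begin{itemize}
\item[(a)] some cell $U$ has $\Omega(n)$ nodes, all but $O(n^{0.9})$ of which lie in $V_1$;
\item[(b)] if the automorphism group of $\bA_1$ is primitive, then $|U\triangle V_1|=O(n^{0.9})$ and $U^+=V_1$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app_semi}. If $K$ is fixed and all subnetworks satisfy these hypotheses, including primitivity, then the corrected sets are exactly $V_1,\ldots,V_K$. Every vertex-transitive graph of prime order is primitive. In particular, a Paley graph of prime order $m$ has nontrivial eigenvalues $(-1\pm\sqrt m)/2$, so $\mu$ is supported on two points. Two such graphs joined with $p=1/2$ are recovered exactly, even though the whole network is quasirandom and (\ref{eq_iff}) fails.

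\section{Conclusion}
For arbitrary subnetworks joined by random edges, the threshold of spectral clustering is not a limit on detection. Each subnetwork of linear size is recoverable to any fixed accuracy for all $p$ outside one window of Kesten--Stigum order. Inside the window, homogeneous cuts determine stable detectability, and the spectrum can reveal further communities. We have not determined the best constant in the window width, or whether Corollary~\ref{cor_stable} holds for smaller degrees.

\section{Appendix}
\subsection{Proof of (\ref{eq_noise})}
\label{app_noise}
Let $\bF$ have entries in $[-1,1]$, and let $0<\theta\leq1/2$. We have $\ip{\bW,\bF}=\sum_{u<v}W_{uv}(F_{uv}+F_{vu})$, where the $W_{uv}$ are independent and centered, with $|W_{uv}|\leq1$ and variance at most $p$. Since $e^x\leq1+x+x^2$ for $|x|\leq1$, we get $\E e^{\theta\ip{\bW,\bF}}\leq e^{2\theta^2p\|\bF\|_F^2}$. For a fixed finite family $\cF$ of such matrices, Markov's inequality and a union bound give, with probability at least $1-e^{-n}$,
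\begin{align}
\label{eq_family}
\ip{\bW,\bF}\leq2\theta p\|\bF\|_F^2+(n+\log|\cF|)/\theta\quad\text{for all }\bF\in\cF.
\end{align}
Take the matrices $xy^T$ with sign vectors $x,y$, and $\theta=1/(2\sqrt d)$. The right side is at most $5.8n\sqrt d$, and (N1) gives (\ref{eq_noise}).

\subsection{Proof of upper and lower bounds on the window width}
\label{app_bounds}
For Corollary~\ref{cor_two}, put $q=p_\eta(\bA)$. A search over a grid of mesh $n^{-3}$, with one semidefinite program per grid point, attains the minimum in its definition up to $O(1/n)$. This suffices for (\ref{eq_key}), up to an error absorbed by the slack in (\ref{eq_noise}). Since $\spr(\bZ)=2n_1n_2/n^2\geq\eta$, applying (\ref{eq_key}) to the whole network gives
\begin{align*}
n|p-q|\leq88\sqrt d/\eta^2.
\end{align*}
Hence $\tau\leq100n\sqrt d/\eta^2$, and $\widehat d=\max\{nq,1\}$ satisfies $|\widehat d^{1/2}-d^{1/2}|\leq88/\eta^2$. Choose
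\begin{align*}
\delta=100\big(\widehat d^{1/2}+88/\eta^2\big)/(\eta^3n).
\end{align*}
Then $\tau/\delta\leq\eta n^2$ and $16\delta/\eta+|p-q|\leq C\eta^{-6}\sqrt d/n$. Theorem~\ref{thm_main} gives $\|\hX-\bZ\|_1\leq4\eta n^2$.

Among the partitions $\{\hS_u,V\setminus\hS_u\}$, output one whose membership matrix is closest to $\hX$ in $\|\cdot\|_1$. A partition with $k\leq n/2$ errors has membership matrix at distance $2k(n-k)\in[kn,2kn]$ from $\bZ$. Some $u$ gives at most $8\eta n$ errors. The output is therefore within $20\eta n^2$ of $\hX$ and within $24\eta n^2$ of $\bZ$, so it has at most $24\eta n$ errors.

For Proposition~\ref{prop_lower}, compare the model with one in which $\bA$ is an Erd\H{o}s--R\'enyi graph of density $p$, independent of the bisection. The relative entropy of the first joint law with respect to the second is at most
\begin{align*}
\frac{n^2}{4}\cdot\frac{(p-r)^2}{p(1-p)}\leq\frac n{64}.
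\end{align*}
Under the second law, Hoeffding's inequality for sampling without replacement bounds the probability of at most $n/4$ errors by $2e^{-n/16}$. By data processing, its probability under the first law is at most $(n/64+\log2)/(n/16-\log2)=1/4+o(1)$.

\subsection{Proof of Theorem~\ref{thm_decomp}}
\label{app_decomp}
For $\bX\in\cX$ with Gram vectors $x_u$, define
\begin{align*}
(\bGam_\kappa)_{uv}=e^{-\kappa(1-X_{uv})}=e^{-\kappa\|x_u-x_v\|^2/2}.
\end{align*}
This matrix is a mixture of entrywise powers of $\bX$, with a Poisson exponent of mean $\kappa$. Thus $\bGam_\kappa\in\cX$, and (\ref{eq_subadd}) and convexity give
\begin{align}
\label{eq_heat}
\phi_\bB(\bGam_\kappa)\leq\kappa\,\phi_\bB(\bX).
\end{align}
Call a set $R$ \emph{$\ell$-light} for $\bX$ if each $u\in R$ has fewer than $e^{-\ell}n$ nodes $v\in R$ with $X_{uv}\geq0.9$. For $\ell\geq\log n$, such a set is empty. The first lemma removes cells until the remainder is light. The second shows that $\bGam_\kappa$ suppresses the noise on a light set.

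\begin{lemma}
\label{lem_carve}
Let $\bX\in\cX$ be indexed by a subset of $V$, and let $\ell\geq2$ and $0<\eps<1$. In time polynomial in $n$, $\ell$ and $1/\eps$, one can discard at most $\eps n$ nodes and partition the others into cells and an $\ell$-light set $R$, with $X_{uv}\geq1/4$ within each cell. If $\bO'$ indicates the pairs lying in different parts of this partition, then every matrix $\bB$ satisfies $\gn{\bB\circ\bO'}\leq C\ell^3\eps^{-2}\phi_\bB(\bX)$.
\end{lemma}
\begin{proof}
We use region growing \cite{LR}. Let $h=\lceil2\ell/\eps\rceil$ and $\Delta=1/(10h)$. While the remaining set is not $\ell$-light, choose a node $w$ that witnesses this. For $0\leq j\leq h$, let $S_j$ consist of the remaining nodes $v$ with $X_{wv}\geq0.9-j\Delta$. Since $|S_0|\geq e^{-\ell}n$ and $(1+\eps)^h>e^\ell$, some $j<h$ has $|S_{j+1}|\leq(1+\eps)|S_j|$. Remove $S_j$ as a cell and discard $S_{j+1}\setminus S_j$. This creates at most $e^\ell$ cells and discards at most $\eps n$ nodes. Within a cell, $X_{uv}\geq\cos(2\arccos0.8)>1/4$.

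Put $t=0.9-j\Delta$. For $u\in S_j$ and a node $v$ that remains after this step,
\begin{align*}
\|x_u-x_v\|^2=\|(x_u-\Delta x_w)-x_v\|^2+2\Delta(X_{wu}-t)+2\Delta(t-\Delta-X_{wv})+\Delta^2.
\end{align*}
The two middle terms are nonnegative, and each depends on only one of $u,v$. The Gaussian kernel is an inner product of unit vectors. So on this rectangle, $\bGam_\kappa$ satisfies (N2) with $st=e^{-\kappa\Delta^2/2}$. The support of $\bO'$ is a disjoint union of at most $2e^\ell$ rectangles, each contained in such a rectangle or its transpose. With $\kappa=4\ell/\Delta^2$ we obtain
\begin{align*}
\gn{\bB\circ\bO'}\leq\gn{\bB\circ(\bJ-\bGam_\kappa)\circ\bO'}+\gn{\bB\circ\bO'\circ\bGam_\kappa}
\leq2\kappa\phi_\bB(\bX)+2e^{-\ell}\gn{\bB\circ\bO'}.
\end{align*}
Since $2e^{-\ell}<1/2$ and $\kappa\leq C\ell^3\eps^{-2}$, the claim follows.
\end{proof}

\begin{lemma}
\label{lem_light}
Fix an integer $\ell\geq2$. With probability at least $1-e^{-n}$, every $\bX\in\cX$ and every set $R$ that is $\ell$-light for $\bX$ satisfy
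\begin{align*}
\gn{\bW[R]\circ\bGam_{18\ell}[R]}\leq\tau(\ell):=C_1n\ell\log\ell\,\big(1+e^{-\ell/2}\sqrt d\big),
\end{align*}
where $C_1$ is an absolute constant.
\end{lemma}
\begin{proof}
Inscribe a regular $200\ell$-gon in the unit circle. Let $\cF$ consist of all matrices
\begin{align*}
F_{uv}=a_ub_v\prod_{j=1}^{2\ell}\ip{\xi_u^j,\xi_v^j},
\end{align*}
where $a,b\in\{0,\pm1\}^n$ and the $\xi_u^j$ are vertices of the polygon. Then $\log|\cF|\leq Cn\ell\log\ell$. Fix $\bW$ satisfying (\ref{eq_family}) with $2\theta=\min\{1,e^{\ell/2}/\sqrt d\}$.

Given $\bX$ and $R$, let $a,b$ be sign vectors on $R$, extended by zero. We construct a random member of $\cF$. Take independent standard Gaussian vectors $g_j$, and let $\zeta_u^j$ be the point of the unit circle at angle $3\ip{g_j,x_u}$. Then
\begin{align*}
\E\ip{\zeta_u^j,\zeta_v^j}=e^{-9(1-X_{uv})},\qquad\E\ip{\zeta_u^j,\zeta_v^j}^2=\tfrac12\big(1+e^{-36(1-X_{uv})}\big).
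\end{align*}
The polygon contains the disc of radius $\rho=\cos(\pi/(200\ell))$. Given the $g_j$, we may therefore choose independent vertices $\xi_u^j$ with means $\rho\zeta_u^j$. They satisfy $\E\|\xi_u^j-\zeta_u^j\|^2=2-2\rho\leq(\pi/400)^2$. For $X_{uv}<0.9$, it follows that
\begin{align*}
\E\ip{\xi_u^j,\xi_v^j}^2\leq0.52+4\pi/400<e^{-1/2}.
\end{align*}
There are at most $e^{-\ell}n^2$ other pairs in $R$, so $\E\|\bF\|_F^2\leq2e^{-\ell}n^2$. For $u\neq v$ we have $\E F_{uv}=\rho^{4\ell}a_ub_v(\bGam_{18\ell})_{uv}$, where $\rho^{4\ell}\geq1/2$. The diagonal of $\bW$ is zero. Averaging (\ref{eq_family}) over $\bF$ gives
\begin{align*}
\sum_{u,v\in R}a_ub_vW_{uv}(\bGam_{18\ell})_{uv}\leq8\theta pe^{-\ell}n^2+Cn\ell\log\ell/\theta.
\end{align*}
The choice of $\theta$ and (N1) finish the proof.
\end{proof}

We now describe the algorithm. Put $\ell_t=2^t$ and $\eps_t=\eps/(8t^2)$. Start with $R_1=V$, $\bB_1=\bA-p\bJ$ and $\tau_1=11n\sqrt d$. At stage $t$, solve (\ref{eq_sdp}) on $R_t$ with matrix $\bB_t$ and $\delta=\tau_t/(\eps_tn^2)$, obtaining $\bX_t$. Apply Lemma~\ref{lem_carve} with $\ell_t,\eps_t$, output its cells, and call its light set $R_{t+1}$. With $\bGam$ formed from $\bX_t$, set
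\begin{align*}
\bB_{t+1}=(\bB_t\circ\bGam_{18\ell_t})[R_{t+1}],\qquad\tau_{t+1}=\tau(\ell_t).
\end{align*}
No nodes remain after the first stage with $\ell_t\geq\log n$.

Assume (\ref{eq_noise}) and the events of Lemma~\ref{lem_light} for these values of $\ell_t$. The external part of $\bB_{t+1}$ is $\bW[R_{t+1}]$ multiplied entrywise by all the kernels used so far. Earlier kernels do not increase the norm, so $\phi_{\bB_t}(\bZ[R_t])\leq\tau_t$ at every stage. By (\ref{eq_basic}), $\phi_{\bB_t}(\bX_t)\leq\tau_t/\eps_t$, and the external entries of $\bX_t$ sum to at most $\eps_tn^2$. Stage $t$ thus discards at most $\eps_tn$ nodes and puts at most $4\eps_tn^2$ external pairs within cells. Summing over $t$ proves (i) and (ii).

For (iii), let $D_t=\gn{\bB_t\circ\bO[R_t]}$. By Lemma~\ref{lem_carve}, pairs separated at stage $t$ contribute at most $C\ell_t^3\eps_t^{-3}\tau_t$. The other pairs lie in $R_{t+1}$. There, by (\ref{eq_heat}), replacing $\bB_t$ with $\bB_{t+1}$ costs at most $36\ell_t\tau_t/\eps_t$. Therefore $D_t\leq D_{t+1}+C\ell_t^3\eps_t^{-3}\tau_t$, and
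\begin{align*}
D_1\leq C\eps^{-3}n\sum_{t:\,\ell_t\leq2\log n}t^7\ell_t^4\big(1+e^{-\ell_t/4}\sqrt d\big)\leq C\eps^{-3}n\big(\sqrt d+\log^5n\big).
\end{align*}

\subsection{Proof of Corollary~\ref{cor_stable}}
\label{app_stable}
Assume (\ref{eq_iff}) and fix $\eta\leq1/10$. Decreasing $\beta$ can only increase $D_{\eta,\beta}$, so choose $\beta\leq\eta/2$ with $D_{\eta,2\beta}(\bH)/(n\sqrt d)\to\infty$. For $\bH'\in\mathcal N(\beta,b)$, deleting its exceptional nodes from a split shows that
\begin{align*}
D_{2\eta,\beta}(\bH')\geq D_{\eta,2\beta}(\bH)-bn\sqrt d.
\end{align*}
Apply Theorem~\ref{thm_decomp} with $\eps=\beta/2$. For large $n$, by (iii), the intersections of the cells with $V_a$ cannot be grouped into a $(2\eta,\beta)$-split. If all of them had fewer than $2\eta m$ nodes, greedy grouping and (i) would give such a split. So one has at least $2\eta m$ nodes, and the others together have fewer than $2\eta m$. The corresponding cell misses at most $(2\eta+\beta)m$ nodes of $V_a$. By (ii), it has at most $2\beta m$ nodes outside $V_a$. The largest cell is one of these two cells, and it misclassifies at most $2\eta n$ nodes.

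Conversely, suppose that (\ref{eq_iff}) fails for some $\eta$ and every $\beta$. Given $\beta$, pass to a subsequence with $(\eta,\beta)$-splits $(S,T)$ of cut norm $O(n\sqrt d)$. Form $\bH'$ by redrawing all edges between $T$ and its complement independently with probability $p$. By (\ref{eq_noise}), $\bH'\in\mathcal N(\beta,b)$ with high probability for some constant $b$.

Join two independent copies of $\bH'$ by external edges. The network has four blocks, and all edges between different blocks are independent with probability $p$. Exchanging the subnetwork labels of the two copies of $T$ gives a second instance with the same law of $\bA$. The two partitions differ on at least $\eta n$ nodes, even up to exchange of labels. No estimator can be within $\eta n/3$ of both.

\subsection{Proof of Theorem~\ref{thm_semi}}
\label{app_semi}
Constants here may depend on $p$, $\alpha$, $r$ and $\mu$. Put $\bM=(\bA-p(\bJ-\bI))/\sqrt{np(1-p)}$. For $z=2k\mathrm i$ with integers $1\leq k\leq\log n$, let $\bG=(\bM-z\bI)^{-1}$, let $g$ be its diagonal as a vector, and define
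\begin{align*}
\bPsi(z)=\bM\circ\bG+gg^T/n.
\end{align*}
Row $u$ of $\bPsi(z)$ sums to
\begin{align}
\label{eq_row}
1+zg_u+g_u\tr\bG/n,
\end{align}
which is the error at node $u$ in the self-consistent equation of the semicircle law. Our \emph{test matrices} are $\bM/\sqrt n$ and the real and imaginary parts of the $\bPsi(z)$. They are symmetric. Since $\|\bG\|\leq1/2$ in operator norm, their rows have Euclidean norm at most $C/\sqrt n$. Steps 1 to 3 use the classical resolvent method \cite{Pastur}.

\emph{Step 1: concentration.} Flip one external edge $\{u,v\}$. Then $\bM'=\bM+s\mathbf E$, where $|s|\leq C/\sqrt n$ and $\mathbf E=e_ue_v^T+e_ve_u^T$, and
\begin{align*}
\bG'-\bG=-s\bG\mathbf E\bG+s^2\bG\mathbf E\bG'\mathbf E\bG.
\end{align*}
For a matrix $\bT$ put $\bY=\bG\bT\bG$. Then $|\tr\bT(\bG'-\bG)|\leq C|s|(|Y_{uv}|+|Y_{vu}|)+s^2(|Y_{uu}|+|Y_{vv}|)$. Summing over all flips,
\begin{align}
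\label{eq_flip}
\sum_{\{u,v\}}|\tr\bT(\bG'-\bG)|^2\leq C\|\bT\|_F^2/n.
\end{align}
Fix $x\in\mathbb R^n$ and $y\in[-1,1]^n$. A flip changes $x^T(\bM\circ\bG)y$ by $\tr\bT(\bG'-\bG)+s(x_uy_v+x_vy_u)G'_{uv}$, where $\bT=\diag(x)\bM\diag(y)$. Here $\|\bT\|_F\leq C\|x\|$ and $|G'_{uv}|\leq|G_{uv}|+|s|$. It changes $(x^Tg)(y^Tg)/n$ by at most $|x^T(g'-g)|+n^{-1/2}\|x\|\,|y^T(g'-g)|$. By (\ref{eq_flip}), the squared changes of $x^T\bPsi y$ sum to at most $C\|x\|^2/n$ for every test matrix $\bPsi$. For $\bM/\sqrt n$ this is immediate.

If the squared single-bit changes of a real function $f$ of independent bits always sum to at most $\sigma^2$, then $\Pr(|f-\E f|>t)\leq2e^{-t^2/(2\sigma^2)}$ \cite[Theorem 6.7]{BLM}. Take union bounds over sign vectors and over coordinate vectors. With probability $1-o(1)$, all test matrices satisfy
\begin{align}
\label{eq_conc}
\gn{\bPsi-\E\bPsi}\leq C\sqrt n,\qquad\|(\bPsi-\E\bPsi)\bone_{V_1}\|_\infty\leq C\sqrt{(\log n)/n}.
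\end{align}
Also, by (\ref{eq_flip}), each partial trace $\tr\bG[S]$ has variance $O(1)$.

\emph{Step 2: external entries.} For an external pair $u,v$, let $\bG^0$ be the resolvent with $M_{uv}$ and $M_{vu}$ set to zero. For a deterministic $\bT$ with $\|\bT\|\leq1$,
\begin{align*}
(\bG\bT)_{vu}=(\bG^0\bT)_{vu}-M_{uv}\big[G^0_{vu}(\bG\bT)_{vu}+G^0_{vv}(\bG\bT)_{uu}\big].
\end{align*}
The entry $M_{uv}$ is independent of $\bG^0$, with mean zero and variance $1/n$, and $\|\bG-\bG^0\|\leq C/\sqrt n$. Hence
\begin{align}
\label{eq_ibp}
\E\big[M_{uv}(\bG\bT)_{vu}+G_{vv}(\bG\bT)_{uu}/n\big]=O\big(n^{-3/2}+\E|(\bG\bT)_{vu}|/n\big).
\end{align}
For fixed $u$, the right side sums over $v$ to $O(n^{-1/2})$. Taking $\bT=\bI$ shows that every test matrix satisfies
\begin{align}
\label{eq_ext}
\sum_{v\notin V(u)}|\E\Psi_{uv}|\leq C/\sqrt n\quad\text{for all }u.
\end{align}

\emph{Step 3: internal entries.} We claim that for large $n$, some test matrix, called the witness, satisfies
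\begin{align}
\label{eq_witness}
|\bone_{V_1}^T\E\bPsi\,\bone_{V_1}|\geq cn.
\end{align}
If $r\neq p$, take $\bM/\sqrt n$. Otherwise put $h=\E\tr\bG[V\setminus V_1]/n$ and $\omega=z+h$, so that $|\omega-z|\leq1/2$. Let $\bR=(\bM[V_1]-\omega\bI)^{-1}$, extended by zeros. This matrix is deterministic. Multiplying $(\bM-z\bI)\bG=\bI$ by $\bR$ and taking the trace gives
\begin{align*}
\tr\bR=\tr\bG[V_1]+h\tr(\bG\bR)+\sum_{u\in V_1,\,v\notin V_1}M_{uv}(\bG\bR)_{vu}.
\end{align*}
By (\ref{eq_ibp}) and the variance bound on partial traces, the expectations of the last two terms cancel up to $O(\sqrt n)$.

The eigenvalue distribution of $\bM[V_1]$ tends to the dilation $\nu$ of $\mu$ by $\sqrt\alpha$, because the centering consists of a rank-one matrix and a vanishing shift. Write $s(\omega)=\int(t-\omega)^{-1}d\nu(t)$. For fixed $k$, we have shown that $\E\tr\bG[V_1]/n_1=s(\omega)+o(1)$. Averaging (\ref{eq_row}) over $V_1$ and using (\ref{eq_ext}) gives
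\begin{align*}
\bone_{V_1}^T\E\bPsi(z)\bone_{V_1}/n_1=\Phi(\omega)+o(1),\qquad\Phi(\omega)=1+\omega s(\omega)+\alpha s(\omega)^2.
\end{align*}
Since $\|\bM\|_F^2\leq Cn$, the law $\nu$ has finite second moment. So $\Phi$ is bounded and analytic on $\operatorname{Im}\omega>1$. It is not identically zero, as that would make $\nu$ the semicircle law of variance $\alpha$. Its zeros therefore satisfy the Blaschke condition $\sum_j(\operatorname{Im}\omega_j-1)/(1+|\omega_j|^2)<\infty$. Because $\sum1/k$ diverges, some closed disc $|\omega-2k\mathrm i|\leq1/2$ contains no zero. For this $k$, the real or imaginary part of $\bPsi(2k\mathrm i)$ satisfies (\ref{eq_witness}).

\emph{Step 4: the cells.} Solve (\ref{eq_sdp}) with the cost $\max_{\bPsi}\phi_{\bPsi}$ over all test matrices, and with $\delta=\tau/(\eps n^2)$, where $\tau=\sqrt n\log n$ and $\eps=n^{-0.1}$. This cost is convex and satisfies (\ref{eq_subadd}), so (\ref{eq_basic}) still holds. By (\ref{eq_conc}) and (\ref{eq_ext}), the cost of $\bZ$ is at most $\tau$. Apply Lemma~\ref{lem_carve} with $\ell=\lceil\log n\rceil$. For large $n$, at most $n^{0.9}$ nodes are discarded, at most $4n^{1.9}$ external pairs lie within cells, and $\gn{\bPsi\circ\bO}\leq n^{0.9}$ for every test matrix.

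Let $\bPsi$ be the witness. Its entries in $V_1\times V_1$ have a sum of absolute value at least $cn$. Pairs that touch a discarded node or lie in different cells contribute $O(n^{0.9})$. Since $\|\bPsi\|_F\leq C$, the Cauchy--Schwarz inequality shows that at least $cn^2$ pairs of $V_1$ lie within cells. Thus some cell has $|U\cap V_1|\geq cn$. The bound on external pairs gives $|U\setminus V_1|=O(n^{0.9})$, which proves (a).

\emph{Step 5: primitive subnetworks.} For the witness, put $\bP=\E\bPsi[V_1]$. It is invariant under the automorphisms of $\bA_1$, so its rows have a common sum $\sigma$ with $|\sigma|\geq c$. We show that every partition $(S,T)$ of $V_1$ satisfies
\begin{align}
\label{eq_prim}
\gn{\bP[S,T]}\geq c|S||T|/n.
\end{align}
The matrix $\bQ=\bP^2$ has entries $O(1/n)$ and row sums $\sigma^2$. Hence the sets $N(u)=\{v:|Q_{uv}|\geq\sigma^2/(2n)\}$ have a common size of at least $\gamma n$, for a constant $\gamma>0$. The rows of $\bP$ and $\bQ$ have norm $O(n^{-1/2})$, so
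\begin{align*}
\|\bQ[S,T]\|_F^2=\big\langle\bP[S]\bQ[S,T]+\bQ[S,T]\bP[T],\ \bP[S,T]\big\rangle\leq C\gn{\bP[S,T]}/n.
\end{align*}
Let $b(u)$ count the nodes of $N(u)$ that $(S,T)$ separates from $u$. The last inequality shows that the average of $b(u)$ is at most $C\gn{\bP[S,T]}$.

Link $u$ and $v$ if $|N(u)\cap N(v)|\geq\gamma^2n/2$. Since $\sum_v|N(u)\cap N(v)|\geq\gamma^2n^2$, each node is linked to at least $\gamma^2n/2$ nodes. The components of the link graph form an invariant partition, so by primitivity the graph is connected. Its linear minimum degree makes its diameter bounded. If two linked nodes $u,v$ are separated, then $b(u)+b(v)\geq\gamma^2n/2$.

Join any two nodes by a shortest path of links and, as in \cite{BS}, move the path by a uniformly random automorphism. Each node of the path becomes uniform in $V_1$. By Markov's inequality, the endpoints are separated with probability at most $C\gn{\bP[S,T]}/n$. Averaging over the two original nodes proves (\ref{eq_prim}).

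Take $S=U\cap V_1$. Step 4 and (\ref{eq_conc}) give $\gn{\bP[S,T]}=O(n^{0.9})$, so $|U\triangle V_1|=O(n^{0.9})$. Finally, define
\begin{align*}
U^+=\big\{u:\ |(\bPsi\bone_U)_u|\geq1/\log n\text{ for some test matrix }\bPsi\big\}.
\end{align*}
By the bound on row norms, replacing $U$ with $V_1$ changes each of these statistics by $O(n^{-0.05})$. For $u\notin V_1$, they are all $O(n^{-0.05})$ by (\ref{eq_conc}) and (\ref{eq_ext}). For $u\in V_1$, the witness gives $|\sigma|-o(1)$. Therefore $U^+=V_1$, which proves (b).

\begin{thebibliography}{99}
\bibitem{Fortunato} S. Fortunato, ``Community detection in graphs,'' \emph{Phys. Rep.}, vol. 486, 2010.
\bibitem{CH15} P.-Y. Chen and A. O. Hero III, ``Phase transitions in spectral community detection,'' \emph{IEEE Trans. Signal Process.}, vol. 63, 2015, arXiv:1409.3207.
\bibitem{Decelle} A. Decelle, F. Krzakala, C. Moore, and L. Zdeborov\'a, ``Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications,'' \emph{Phys. Rev. E}, vol. 84, 2011.
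\bibitem{MNS15} E. Mossel, J. Neeman, and A. Sly, ``Reconstruction and estimation in the planted partition model,'' \emph{Probab. Theory Related Fields}, vol. 162, 2015.
\bibitem{Massoulie} L. Massouli\'e, ``Community detection thresholds and the weak Ramanujan property,'' in \emph{Proc. STOC}, 2014.
\bibitem{MNS18} E. Mossel, J. Neeman, and A. Sly, ``A proof of the block model threshold conjecture,'' \emph{Combinatorica}, vol. 38, 2018.
\bibitem{GV} O. Gu\'edon and R. Vershynin, ``Community detection in sparse networks via Grothendieck's inequality,'' \emph{Probab. Theory Related Fields}, vol. 165, 2016.
\bibitem{Hopkins} S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman, and D. Steurer, ``Optimal robust community detection,'' arXiv:2611.25157, 2026.
\bibitem{ASW} K. Avrachenkov, L. S. Sibemberg, and A. Van Werde, ``Spectral graph clustering with inhomogeneous latent geometry,'' arXiv:2608.11321, 2026.
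\bibitem{MMV} K. Makarychev, Y. Makarychev, and A. Vijayaraghavan, ``Approximation algorithms for semi-random partitioning problems,'' in \emph{Proc. STOC}, 2012, arXiv:1205.2234.
\bibitem{CDM} V. Cohen-Addad, T. d'Orsi, and A. Mousavifar, ``A near-linear time approximation algorithm for beyond-worst-case graph clustering,'' arXiv:2406.04857, 2024.
\bibitem{Bhaskara} A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali, and W. Wrzos-Kaminska, ``On the robustness of spectral algorithms for semirandom stochastic block models,'' arXiv:2412.14315, 2024.
\bibitem{CH18} P.-Y. Chen and A. O. Hero III, ``Phase transitions and a model order selection criterion for spectral graph clustering,'' \emph{IEEE Trans. Signal Process.}, vol. 66, 2018, arXiv:1604.03159.
\bibitem{AN} N. Alon and A. Naor, ``Approximating the cut-norm via Grothendieck's inequality,'' \emph{SIAM J. Comput.}, vol. 35, 2006.
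\bibitem{LR} T. Leighton and S. Rao, ``Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms,'' \emph{J. ACM}, vol. 46, 1999.
\bibitem{Pastur} L. A. Pastur, ``On the spectrum of random matrices,'' \emph{Theoret. Math. Phys.}, vol. 10, 1972.
\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BS} L. Babai and M. Szegedy, ``Local expansion of symmetrical graphs,'' \emph{Combin. Probab. Comput.}, vol. 1, 1992.
\end{thebibliography}
\end{document}
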